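# A SHORT PROOF OF THE MAX-MIN THEOREM FOR COMMUTING NORMAL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenbaum and Gurvits proved that real commuting normal matrices $C_0,\ldots,C_k$ satisfy

$$\min_{\alpha_1,\ldots,\alpha_k}\ \max_{\|w\|=1}\Big\|\Big(C_0+\sum_{i=1}^k\alpha_iC_i\Big)w\Big\|=\max_{\|w\|=1}\ \min_{\alpha_1,\ldots,\alpha_k}\Big\|\Big(C_0+\sum_{i=1}^k\alpha_iC_i\Big)w\Big\|.$$

We prove this by minimizing one sum of squares and setting its derivative to zero. The only theorem quoted beyond elementary calculus is the spectral theorem for commuting matrices. No separation theorem, minimax theorem, or characterization of best approximations is used, and nonreal eigenvalues need no special treatment. We also give a short proof of the companion result for arbitrary real matrices when $k=1$.

**Key words.** GMRES, Arnoldi, commuting normal matrices, max-min equality, quadratic penalty

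**AMS subject classifications.** 65F10, 49K35, 15A60

## 1. Introduction

After $k$ steps of the GMRES method for $Ax=b$, the residual is the shortest vector of the form $p(A)r^0$, where $r^0$ is the initial residual and $p$ is a polynomial of degree at most $k$ with $p(0)=1$. Its norm is therefore at most $\min_p\|p(A)\|\,\|r^0\|$, and one would like to know whether some $r^0\ne0$ makes this estimate exact. The Arnoldi method leads to the same question for monic polynomials of degree $k$.

In both cases the matrices $p(A)$ fill an affine space

$$\mathcal A=\Big\{C_0+\sum_{i=1}^k\alpha_iC_i:\ \alpha_1,\ldots,\alpha_k\in\mathbb R\Big\},$$

and the question is whether

$$\min_{X\in\mathcal A}\|X\|=\max_{\|w\|=1}\ \min_{X\in\mathcal A}\|Xw\|. \tag{1}$$

The main theorem of Greenbaum and Gurvits [6, Theorem 2.3] says that (1) holds when the $C_i$ are real, normal, and commuting. Their statement also assumes nonsingularity, which we shall not need. They further show that (1) holds for all real matrices when $k=1$ [6, Theorem 2.5]; for this case see also Asplund and Pták [1].

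The normal case has been proved in several ways. The proof in [6] separates a subspace from a cone, applies a perturbation argument, and uses a block decomposition to reduce to a minimizer whose singular values are all equal. For GMRES, Joubert [9] and Bellalij, Saad, and Sadok [2] gave proofs by optimization theory. The simplest published proof known to us is that of Liesen and Tichý [10]. It quotes the Rivlin–Shapiro characterization of best uniform approximation, which supplies the weights from which an extremal vector is built. For real matrices it must also produce a real best approximation and symmetrize the weights over conjugate eigenvalues. More recently, Faber, Liesen, and Tichý [5] derived general conditions for (1) from Singer's characterization of best approximations.

The proofs in [5], [6], and [10] start with a matrix of least norm and then look for a vector that certifies its optimality. The norm need not be differentiable at that matrix, so a separation or characterization theorem is called on to find the vector. We start instead with the number $\mu$ on the right of (1), and minimize a differentiable measure of the amount by which the singular values exceed $\mu$. One differentiation shows that the minimum is zero.

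The device is the classical quadratic penalty, usually attributed to Courant [4]. Sums of squared positive parts were used by Brown and von Neumann [3] for matrix games and by McShane [11] to prove the multiplier rule. The use of squared components of a vector as weights is already in [6]. The contribution here is the resulting direct proof of (1), which we have not found in the literature.

Matrices, vectors, and coefficients are real unless we say otherwise. We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. We use the spectral theorem in the following form [7, §2.5]: a commuting family of normal matrices is diagonalized by one unitary matrix, and a commuting family of real symmetric matrices by one real orthogonal matrix.

## 2. Main theorems

Let

$$\mu=\max_{\|w\|=1}\ \min_{X\in\mathcal A}\|Xw\|.$$

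The inner minimum exists because it is a linear least squares problem. As an infimum of continuous functions of $w$, it is upper semicontinuous, so the maximum exists too. Clearly $\|X\|\ge\mu$ for every $X\in\mathcal A$. **To prove (1), it is therefore enough to find $M\in\mathcal A$ with $\|M\|\le\mu$.**

We first record two standard observations.

**LEMMA 2.1.** *If $M\in\mathcal A$ and $\langle Mw,C_iw\rangle=0$ for $i=1,\ldots,k$, then $\|Mw\|\le\mu\|w\|$.*

*Proof.* For every $X\in\mathcal A$, the vector $(X-M)w$ is orthogonal to $Mw$. Hence $\|Mw\|=\min_{X\in\mathcal A}\|Xw\|\le\mu\|w\|$. □

**LEMMA 2.2.** *If $C_0,\ldots,C_k$ are real commuting normal $n$-by-$n$ matrices, then $\mathbb R^n$ has an orthonormal basis $q_1,\ldots,q_n$ such that*

$$\|Xw\|^2=\sum_{j=1}^n\langle w,q_j\rangle^2\,\|Xq_j\|^2\qquad\text{for all }X\in\mathcal A,\ w\in\mathbb R^n. \tag{2}$$

*Proof.* A unitary matrix that diagonalizes all the $C_i$ also diagonalizes $X^TX=X^*X$ for every $X\in\mathcal A$. So the real symmetric matrices $X^TX$ commute, and they have a common real orthonormal eigenbasis $q_1,\ldots,q_n$. Expanding $\langle X^TXw,w\rangle$ in this basis gives (2). □

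**THEOREM 2.3** (Greenbaum and Gurvits). *If $C_0,\ldots,C_k$ are real commuting normal matrices, singular or not, then* (1) *holds.*

*Proof.* With $q_1,\ldots,q_n$ as in Lemma 2.2, put

$$p_j(X)=\max\{\|Xq_j\|^2-\mu^2,\ 0\},\qquad F(X)=\sum_{j=1}^n p_j(X)^2.$$

Since $F$ is continuous and tends to infinity with $\|X\|$, it attains its minimum over $\mathcal A$ at some $M$. Set

$$w=\sum_{j=1}^n\sqrt{p_j(M)}\;q_j.$$

The function $s\mapsto\max\{s,0\}^2$ has derivative $2\max\{s,0\}$ at every real $s$. Taking derivatives at $t=0$ and using (2), we get for $i=1,\ldots,k$

$$\begin{aligned}
0=\frac{d}{dt}F(M+tC_i)&=2\sum_{j=1}^n p_j(M)\,\frac{d}{dt}\|(M+tC_i)q_j\|^2\\
&=2\,\frac{d}{dt}\|(M+tC_i)w\|^2=4\langle Mw,C_iw\rangle.
\end{aligned}$$

By Lemma 2.1 and (2),

$$0\ \ge\ \|Mw\|^2-\mu^2\|w\|^2=\sum_{j=1}^n p_j(M)\big(\|Mq_j\|^2-\mu^2\big)=\sum_{j=1}^n p_j(M)^2.$$

Thus every $p_j(M)$ is zero. This means that $\|Mq_j\|\le\mu$ for all $j$, and (2) gives $\|M\|\le\mu$. □

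Taking $C_i=A^i$ or $C_i=A^{k-i}$ shows that the GMRES and Arnoldi bounds are attained at each step for every real normal matrix $A$, by a real starting vector that may depend on the step.

Commutativity cannot simply be omitted. The example in [6], written with a different basis for the same affine space, is

$$C_0=I,\qquad C_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad C_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

For each unit vector $w$, the vectors $C_1w$ and $C_2w$ form an orthonormal basis of $\mathbb R^2$, so $\mu=0$. But every $X\in\mathcal A$ has trace $2$, and hence norm at least $1$.

When $k=1$ there may be no basis satisfying (2), but Lemma 2.1 still leads quickly to a matrix of norm at most $\mu$. The next proof combines the level set method of Joó [8] with a sign change familiar from proofs of the Toeplitz–Hausdorff theorem.

**THEOREM 2.4** ([1], [6]). *If $k=1$, then* (1) *holds for all real $m$-by-$n$ matrices $C_0$ and $C_1$.*

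*Proof.* For $w\in\mathbb R^n$, let

$$J_w=\{\alpha\in\mathbb R:\ \|(C_0+\alpha C_1)w\|\le\mu\|w\|\}.$$

We need a point common to all these sets. By the definition of $\mu$, each $J_w$ is nonempty. It is a compact interval if $C_1w\ne0$, and all of $\mathbb R$ otherwise. Compact intervals that meet pairwise all contain the supremum of their left endpoints, so it suffices to show that any two of the sets meet.

Suppose instead that $J_u$ lies strictly to the left of a number $\beta$, and $J_v$ strictly to its right. Put $M=C_0+\beta C_1$ and $S=M^TM-\mu^2I$. Since $\beta$ is in neither set, $\langle Su,u\rangle>0$ and $\langle Sv,v\rangle>0$. The quadratics $\|(C_0+\alpha C_1)u\|^2$ and $\|(C_0+\alpha C_1)v\|^2$ attain their minima in $J_u$ and $J_v$, respectively, so their slopes at $\alpha=\beta$ give

$$\langle Mu,C_1u\rangle>0>\langle Mv,C_1v\rangle. \tag{3}$$

Replacing $v$ by $-v$ if necessary, we may assume that $\langle Su,v\rangle\ge0$. Then $\langle Sw,w\rangle>0$, that is, $\|Mw\|>\mu\|w\|$, at every point $w$ of the segment from $u$ to $v$. By (3), some point of this segment satisfies $\langle Mw,C_1w\rangle=0$. This contradicts Lemma 2.1. □

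## 3. Further discussion

The proof of Theorem 2.3 uses its hypotheses only through (2). It therefore establishes (1) for real rectangular matrices as well, provided that the matrices $X^TX$, $X\in\mathcal A$, commute.

The same proof covers complex commuting normal matrices with complex vectors and coefficients. Take the $q_j$ to be a common orthonormal eigenbasis of the $C_i$, and write $|\langle w,q_j\rangle|^2$ in (2). Differentiating along both $C_i$ and $\sqrt{-1}\,C_i$ shows that the real and imaginary parts of $\langle Mw,C_iw\rangle$ vanish, and the rest is unchanged.

Finally, the orthogonality condition on which the proof in [10] rests now follows as a consequence. Assume the hypotheses of Theorem 2.3 or 2.4. Let $\hat M$ be any matrix of least norm in $\mathcal A$, and let $\hat w$ be a unit vector attaining the maximum in (1). Then

$$\mu=\min_{X\in\mathcal A}\|X\hat w\|\le\|\hat M\hat w\|\le\|\hat M\|=\mu.$$

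Equality holds throughout. Hence $\hat w$ is a right singular vector of $\hat M$ for its largest singular value, and $\hat M\hat w$ is orthogonal to $C_1\hat w,\ldots,C_k\hat w$.
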